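# Fence and Count: The Delay–History Trade-off for Detecting Changes with a Tree Border

Claude

*Autonomous unpublished manuscript*

## Abstract

How soon can a change in a multivariate stream be detected, and how much of the past is needed to detect it? We consider independent observations in $\mathbb R^d$ whose unknown distribution moves by at least $\varepsilon$ in total variation. The region that loses probability must be separable from the region that gains it by an axis-parallel tree with $K$ leaves. The distributions are otherwise arbitrary. For $1/K\le\varepsilon\le1/4$, we show that the threshold for detection with history $n$ and delay $w\le n$ is, up to a factor $K^{o(1)}$,

$$w\approx\frac{\sqrt K}{\varepsilon^2}+\frac{K^{t+1}}{n^{t+1/2}\,\varepsilon^{t+2}}.$$

For every fixed $\delta>0$, this holds with $t=2$ when $2\le d\le(1-\delta)\log_2\log_2K$, and with $t=3$ when $(1+\delta)\log_2\log_2K\le d\le(2-\delta)\log_2\log_2K$. For equal windows and fixed $\varepsilon$, the required length therefore jumps from $K^{6/7+o(1)}$ to $K^{8/9+o(1)}$ at dimension $\log_2\log_2K$. Our detector, Fence, is (a) *near-optimal:* it meets a lower bound that holds for all tests, within polylogarithmic factors for fixed $d$; (b) *online:* for fixed $d$, its amortized time per tick is polylogarithmic; (c) *rank-based:* it only compares values within a column.

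## 1 Introduction

How long must the windows of a nonparametric change detector be? Hooi and Faloutsos [13] proposed BnB, which reports a change when a simple partition tree separates the points before it from the points after it. This suits skewed, multimodal and mixed data, because it requires no model for either distribution. Their analysis bounds the false positive rate. It does not say how much data is needed to find a change of this kind.

There are two resources. The **history** is the stable stretch before the change, and it is limited when changes are frequent. The **delay** is the stretch after the change, and we want it short.

**Informal Problem 1. (Delay versus History)**

- ***Given*** *$n$ points from an unknown distribution, followed by a change whose border is a tree with $K$ leaves;*
- ***Find*** *the smallest delay at which any method can detect the change.*

The answer depends on a geometric number $t$. Roughly, $t$ is the number of history points that must land in a leaf before their bounding box, or *fence*, encloses some of its mass. Two points suffice in every fixed dimension, but they stop sufficing at dimension $\log_2\log_2K$.

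We prove three things, for independent data and $1/K\le\varepsilon\le1/4$.

1. **Trade-off:** Theorem 6.3 gives the formula in the abstract, in the two ranges of dimension stated there. For fixed $d\ge2$, up to polylogarithmic factors, equal windows need length $K^{6/7}/\varepsilon^{8/7}+\sqrt K/\varepsilon^2$. A history of $K/\varepsilon^{4/5}+\sqrt K/\varepsilon^2$ already gives the worst-case delay of a detector that knows the old distribution.
2. **Dimension:** The exponents jump at $\log_2\log_2K$, and we determine them on both sides. For fixed $\varepsilon$, equal windows polynomially shorter than $K$ suffice when $d=O(\log\log K)$, and fail when $d/\log\log K\to\infty$ (Theorem 6.4).
3. **Algorithm:** The upper bounds are attained online by an ensemble of trees that cut at random history points.

For fixed $d$ and $\varepsilon$, the trade-off extends to every change that some $K$-leaf tree can see, whatever its true border (Theorem 6.5). We do not determine the dependence on $\varepsilon$ for that larger class.

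## 2 Related Work

**Partition-Based Change Detection** Besides BnB [13], Kifer, Ben-David and Gehrke [14] compare two windows over a class of sets. Such uniform convergence arguments need windows at least linear in $K$.

**Testing on Boxes** The $\mathcal A_K$ distance is the largest total discrepancy over $K$ disjoint boxes. On the line, two-sample testing with equal sample sizes takes $\Theta(K^{4/5}/\varepsilon^{6/5}+\sqrt K/\varepsilon^2)$ points [7].

The closest work to ours is by Diakonikolas, Kane and Liu [6], also for equal sample sizes. They give a tester using $O(2^{d/3}K^{6/7}\log^{3d}K/\varepsilon^{\alpha_d})$ points, where $\alpha_d=O(d^22^{2^{d+1}})$. They prove a lower bound of $\Omega(\min\{K^{6/7}/\varepsilon^{8/7},K\})$ in the plane, and conjecture that the degree in $1/\varepsilon$ is independent of $d$. Recent work [3] still relies on their upper bound.

For changes with a tree border, we prove the conjectured behavior with the exact degree. We also treat unequal sizes, and show that a doubly exponential cost in $d$ is unavoidable.

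**Discrete Testing** On $K$ symbols, a known baseline requires $\Omega(\sqrt K/\varepsilon^2)$ points [17]. A baseline seen through $n$ points adds the term $K/(\sqrt n\,\varepsilon^2)$ [2, 5]. This is our formula with $t=0$, so the factor $(K/n\varepsilon)^t$ is the cost of not knowing the partition.

**Borrowed Techniques** Dyadic covers of a sample grid come from [6, 8]. Removing heavy cells before counting collisions follows [1, 4, 5]. From [6, 7] we take the reduction to order-based tests and the use of heavy blocks as noise. Two-point fences and the density increment in Lemma 6.7 are from [6], and our reflected gadget generalizes their planar one.

The combinatorics in Section 6.1 is classical, and we include proofs of the forms we need. It draws on de Bruijn's extension of the Erdős–Szekeres theorem (see [16]), and on the suitable permutations of Dushnik [9], Spencer [18] and Kierstead [15].

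## 3 Problem Definition

Table 1: Symbols.

| Symbol | Interpretation |
|---|---|
| $P,Q$ | Distributions before and after the change |
| $\nu$ | The signed measure $P-Q$ |
| $n,w$ | History and delay |
| $K,\varepsilon$ | Number of leaves and size of the change |
| $\lg,\ \ell$ | $\log_2$, and $\lg\lg K$ |
| $t$ | Number of points in a fence |

A *box* is a product of $d$ intervals. A *tree* splits $\mathbb R^d$ recursively by axis-parallel cuts, so its leaves are boxes.

**Definition 1. (Tree Border)** *A pair $(P,Q)$ is $(K,\varepsilon)$-**visible** if some tree with at most $K$ leaves satisfies $\sum_R\max\{\nu(R),0\}\ge\varepsilon$, where $R$ ranges over its leaves. The pair has a $(K,\varepsilon)$-**border** if the tree can also be chosen so that, on each leaf, $\nu$ is either a nonnegative or a nonpositive measure.*

For a border, the sum equals the total variation distance. Pairs that a tree separates completely, as in [13], have a border with $\varepsilon=1$. The definition also allows overlap, atoms and heavy tails.

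**Problem 1. (Detection with Limited History)**

- ***Given*** *$n$ points from $P$ and $w$ points from $Q$, all independent;*
- ***Output*** *an alarm with probability at most $1/3$ whenever $P=Q$, and at least $2/3$ whenever $(P,Q)$ has a $(K,\varepsilon)$-border.*

Call $(n,w)$ **feasible** if a randomized test solves this problem. Feasibility is symmetric in $n$ and $w$, so we take $w\le n$. An online detector run for $n+w$ ticks is such a test, so our lower bounds apply to it. Define

$$D_t(n)=\frac{\sqrt K}{\varepsilon^2}+\frac{K^{t+1}}{n^{t+1/2}\,\varepsilon^{t+2}}.$$

Throughout, $K$ is sufficiently large.

## 4 Illustrative Example

Place many sites on the segment from $(0,1)$ to $(1,0)$, and reflect them into all four quadrants. Let $P$ be uniform on the resulting diamond. Let $Q$ be uniform on two opposite edges, chosen by a coin flip. This change has a border with four leaves.

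Of any two sites, each is the closer one to one of the axes. A point can be reflected across that axis without changing any coordinate ordering. As a result, the orderings of three points reveal nothing about the change. Four points can reveal it: two history points fence off part of an edge, and two new points land inside.

Now take about $K$ such diamonds, each of mass $\varepsilon/K$. A diamond receives $t$ history points with probability about $(n\varepsilon/K)^t$. The fences thus expose a total squared discrepancy of about $K(n\varepsilon/K)^t(\varepsilon/K)^2$. Counting collisions estimates this with noise about $1/(w\sqrt n)$. Equating the two gives the second term of $D_t(n)$. Section 6 turns this heuristic into a proof.

## 5 Proposed Fence Algorithm

### 5.1 Random Partition Trees

We break ties in each coordinate using independent uniform random numbers. This is equivalent to applying the randomized probability integral transform of $(P+Q)/2$ to each coordinate. The transform preserves Definition 1, so the upper bounds may assume that $P$ and $Q$ have continuous marginals.

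Set
$$n_0=\min\{n/8,\ K/\varepsilon\},\qquad h=\lceil2\lg K\rceil+3,\qquad H=h^d.$$
Take $\mathrm{Poisson}(n_0)$ history points as **cut points**. Let $r_j(x)$ be the number of cut points below $x$ in coordinate $j$. For each $k\in\{0,\dots,h-1\}^d$, form the tree whose leaves are the level sets of
$$x\mapsto\big(\lfloor r_j(x)/2^{k_j}\rfloor\big)_{j\le d}.$$
This gives $H$ trees. We regard leaves of different trees as distinct.

A **grid box** is the bounding box of a set of cut points. Suppose there are fewer than $2^{h-1}$ cut points. An interval of ranks then splits into at most $2h$ dyadic intervals. Hence, up to null sets,

$$\text{every grid box is a disjoint union of at most }(2h)^d\text{ leaves.}\tag{5.1}$$

### 5.2 Change Score

For a rate $m$, take $\mathrm{Poisson}(m)$ further history points as **mask points**. A leaf is **open** if it contains no mask point. Let $\phi(x)$ be the indicator vector of the open leaves containing $x$.

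**Definition 2. (Change Score)** *Let $w_0=\lfloor w/2\rfloor$. Take unused history points $X_1,\dots,X_{w_0}$ and new points $Y_1,\dots,Y_{w_0}$. With $V_i=\phi(X_i)-\phi(Y_i)$, the score and its threshold are*
$$U_m=\frac{1}{w_0(w_0-1)}\sum_{i\ne i'}\langle V_i,V_{i'}\rangle,\qquad \theta_m=\frac{C_0H^2}{w\sqrt m},$$
*where $C_0$ is a large absolute constant.*

**Algorithm 1: Fence**

1. Draw the cut points and form the $H$ trees.
2. For each $m\in\{n_0,\ \min(K/2,n_0)\}$, draw mask points and compute $U_m$.
3. Raise an alarm if $U_m>\theta_m$ for either rate.

If the history runs out, or there are at least $2^{h-1}$ cut points, Fence stops without an alarm. The Poisson draws have total mean at most $3n/8$. In all our results, $n\ge\sqrt K$ and $n_0\le K^2$. So stopping has probability $o(1)$, and we analyze the algorithm as though the history were unlimited.

### 5.3 Online Algorithm and Time Complexity

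Take $n$ to be a multiple of $w$. Divide the stream into epochs of $n$ ticks, and each epoch into windows of $w$ ticks. Test each window of epoch $e+2$ using epoch $e$ as the history. If a change has $3n$ stable ticks before it and $2w$ after it, then within $2w$ ticks some test compares purely old data with purely new data.

The trees and masks are built once per epoch. The score is obtained from $\|\sum_iV_i\|^2-\sum_i\|V_i\|^2$, which is maintained with leaf counters. This takes $O(dH\log n)$ amortized time per tick and $O(dHn)$ words of memory. A majority vote over $O(\log(1/\alpha))$ interleaved substreams lowers both error probabilities of each test to $\alpha$, at that factor's cost in history and delay.

Ordinal and count columns need no special treatment. Categorical columns with at most $a$ values can be ordered arbitrarily. Allowing the border to split them by subsets then multiplies $K$ by at most $a^d$.

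## 6 Theoretical Analysis

### 6.1 Fences and Hiding Sets

In this subsection, the points of a set have distinct values in each coordinate. Call $N\ge t+1$ a **$t$-fencing number** for $\mathbb R^d$ if every set of $N$ points has a member inside the bounding box of $t$ others. Call a set **$t$-hiding** if, among any $t$ or fewer of its points, each is the smallest in some coordinate.

**Lemma 6.1.** *The following are $t$-fencing numbers for $\mathbb R^d$:*

*(a) $2^{(t-1)2^{\lceil d/(t-1)\rceil}}+1$, for $t\ge2$;*

*(b) $2^{(d+2)(t-2)}\big(2^{2^{d'}}+1\big)$ with $d'=\lfloor d/2^{t-3}\rfloor$, for $t\ge3$.*

*Proof.* (a) Divide the coordinates into $t-1$ groups of size at most $\lceil d/(t-1)\rceil$. The *type* of a point $z$ lists, for each group, the sign patterns that $y-z$ takes on that group as $y$ ranges over the other points. There are fewer types than points, so two points $x,z$ have the same type.

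On each group $g$, the pattern of $z-x$ belongs to the type of $x$. Hence some point $y_g$ makes $y_g-z$ have that same pattern. Then $z$ lies between $x$ and $y_g$ in every coordinate of $g$. So $x$ and the $t-1$ points $y_g$ fence $z$.

(b) Say that $x$ *shields* $z$ from face $(j,-)$ if $x_j<z_j$, and from face $(j,+)$ if $x_j>z_j$. Maintain a set $S$ of points and a set $F$ of faces, starting with all points and all $2d$ faces.

In any pair of points, one shields the other from at least half of $F$. So some $x\in S$ does this for at least $(|S|-1)/2\ge|S|/4$ points. A $2^{-d}$ fraction of them lie in a single orthant of $x$. Keep only those points, and delete from $F$ the faces from which $x$ shields them.

After $t-2$ rounds, $|F|\le d'$ and $|S|>2^{2^{d'}}$. If faces remain, apply (a) with $t=2$ to their coordinates. This gives a point of $S$ that two more points shield from all remaining faces. ∎

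**Lemma 6.2.** *Let $N$ be a $t$-fencing number and $\kappa=\frac12N^{-(t+1)}$. Let $\rho$ be a distribution with continuous marginals. With probability at least $\kappa$, the bounding box $B$ of $t$ independent draws from $\rho$ has $\rho(B)\ge\kappa$.*

*Proof.* Among $N$ draws, one is almost surely fenced by $t$ others. A union bound over the choices of these points gives $\mathbb E\rho(B)\ge2\kappa$. The claim follows because $\rho(B)\le1$. ∎

**Lemma 6.3.** *There is a $t$-hiding set of $2^L$ points with positive integer coordinates in each of these cases:*

*(a) $t=2$ and $d\ge2$;*

*(b) $t=3$ and $L\le\binom{d-2}{\lfloor(d-2)/2\rfloor}$;*

*(c) $d>(t-1)2^{t-1}\ln(2L)$.*

*Proof.* We first find a binary $L\times d$ matrix $\sigma$ in which any $t-1$ or fewer rows show every bit pattern in some column. For (a), start each row with $0,1$. For (b), follow $0,1$ with the indicator of a subset of size $\lfloor(d-2)/2\rfloor$, using a different subset in each row. For (c), a random matrix fails with probability at most $(2L)^{t-1}\exp(-d2^{1-t})<1$.

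Assign to $z\in\{0,1\}^L$ the point whose $j$th coordinate is one plus the integer with binary digits $(z_i\oplus\sigma_{ij})_{i\le L}$. Given $z$ and at most $t-1$ other strings, consider the first position at which each differs from $z$. Choose $j$ with $\sigma_{ij}=z_i$ at all these positions. In coordinate $j$, the string $z$ has digit $0$ at each first disagreement, so it is the smallest. ∎

### 6.2 Bounds on False Positives and Misses

Fix a rate $m\le w^2$. Given the cut and mask points, put
$$p=\mathbb E_P\phi,\qquad q=\mathbb E_Q\phi,\qquad \Delta=\|p-q\|.$$
Then $U_m$ has conditional mean $\Delta^2$.

**Lemma 6.4.** *With probability at least $0.99$ over the cut and mask points, the conditional variance of $U_m$ is at most $\max\{\theta_m,\Delta^2\}^2/400$. In particular, if $P=Q$ then $\Pr(U_m>\theta_m)\le0.02$.*

*Proof.* Given the cut points, summing over leaves $c$ gives
$$\mathbb E\|p\|^2=\sum_cP(c)^2e^{-mP(c)}\le H/m.$$
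So $\|p\|\le10\sqrt{H/m}$ with probability at least $0.99$. Assume this holds.

Let $M=\mathbb EV_1V_1^\top$, and let $\Phi$ be its Frobenius norm. Each $\phi(x)$ has at most $H$ nonzero entries, so Cauchy–Schwarz gives $0\preceq M\preceq2H\operatorname{diag}(p+q)$. Hence $\Phi\le2H(2\|p\|+\Delta)$.

Since $m\le w^2$, we have $H/w\le\sqrt{\theta_m/C_0}$. Writing $Z=\max\{\theta_m,\Delta^2\}$, we obtain
$$\frac\Phi w\le\frac{40\,\theta_m}{C_0}+2\Delta\sqrt{\frac{\theta_m}{C_0}}\le\frac{42Z}{\sqrt{C_0}}.$$

We also have $\mathbb E\langle V_1,p-q\rangle^2\le\Phi\Delta^2$ and $\mathbb E\langle V_1,V_2\rangle^2=\Phi^2$. The variance formula for U-statistics [12] gives
$$\operatorname{Var}U_m\le\frac{4\Phi\Delta^2}{w_0}+\frac{4\Phi^2}{w_0^2}.$$
As $w_0\ge w/3$, this is at most $Z^2/400$ for large $C_0$. The last claim follows from Chebyshev's inequality. ∎

**Lemma 6.5.** *Let $R_1,\dots,R_J$ be disjoint boxes with $P(R_i)\le1/m$. Suppose that, for each $i$, with probability at least $\pi$ some cut points in $R_i$ span a grid box $B$ with $\nu(B)\ge u>0$. If*
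$$J\pi\ge2000\quad\text{and}\quad J\pi u^2\ge12(2h)^d\theta_m,\tag{6.1}$$
*then $\Pr(U_m>\theta_m)\ge0.9$.*

*Proof.* Call $R_i$ *useful* if it contains such a grid box and no mask point. The cut and mask points form independent Poisson processes. So the boxes are useful independently, each with probability at least $\pi/e$. By Chebyshev's inequality, at least $J\pi/6$ are useful with probability at least $0.99$.

In a useful box, all the leaves that make up $B$ are open. By (5.1) and Cauchy–Schwarz, they contribute at least $u^2/(2h)^d$ to $\Delta^2$. Thus $\Delta^2\ge2\theta_m$. Lemma 6.4 and Chebyshev's inequality finish the proof. ∎

### 6.3 Upper Bound on the Delay

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $1/K\le\varepsilon\le1$ and $2\le d,t\le\lg K$. Let $N$ be a $t$-fencing number for $\mathbb R^d$, and suppose that*
$$\Gamma=N^{Ct}(\lg K)^{C(d+t)}\le K.$$
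*Then Fence solves Problem 1 whenever $\Gamma D_t(n)\le w\le n$.*

*Proof.* Both rates satisfy $m\le K/\varepsilon\le w^2$. By Lemma 6.4, the false positive probability is at most $0.04$.

Suppose that $(P,Q)$ has a border, and put $v=\varepsilon/(2K)$. Slice the leaves on which $\nu\ge0$ along the first coordinate into boxes of $\nu$-mass exactly $v$. Discarding one remainder per leaf leaves at least $\varepsilon/v-K=K$ boxes. At least $K/2$ of them have $P$-mass at most $2/K$, and we keep those. On each, $0\le\nu\le P$.

Put $\eta=(\lg K)/n_0$. For each face of a kept box $R$, define its *rim* as the slab of $R$ along that face with $P$-mass $\min\{\eta,P(R)\}$. The *core* is what remains after removing all $2d$ rims. Either the core has $\nu$-mass at least $v/2$, or some rim has $\nu$-mass at least $v/(4d)$. One of these cases holds for $J\ge K/4$ boxes.

**Core case.** The cores have positive mass, so each rim has $P$-mass $\eta<2/K$. Thus $n_0>K/2$, and Fence uses the rate $m=K/2$.

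With probability at least $1-2de^{-\lg K}\ge1/2$, every rim of a given box contains a cut point. The bounding box of these points contains the core. So we may take $\pi=1/2$ and $u=v/2$, which gives $J\pi u^2\ge\varepsilon^2/(128K)$. Both conditions in (6.1) follow, since $K$ is large and $w\ge\Gamma\sqrt K/\varepsilon^2$.

**Rim case.** Use the rate $m=n_0$. Slice the chosen rim into at most $h$ boxes of $P$-mass at most $1/n_0$. One of them, $R'$, has $\nu(R')\ge v':=v/(4dh)$.

Since $0\le\nu\le P$ on $R'$, the cut points there can be thinned to a Poisson process of intensity $n_0\nu$. This process has exactly $t$ points with probability at least $(n_0v')^t/(e\,t!)$. Apply Lemma 6.2 to the normalized restriction of $\nu$ to $R'$. We may then take
$$\pi=\frac{\kappa(n_0v')^t}{e\,t!},\qquad u=\kappa v'.$$
So, for some $\Gamma_0=N^{O(t)}(\lg K)^{O(d+t)}$, condition (6.1) follows from
$$K\Big(\frac{n_0\varepsilon}K\Big)^t\ge\Gamma_0\quad\text{and}\quad w\ge\Gamma_0\,\frac{K^{t+1}}{n_0^{t+1/2}\varepsilon^{t+2}}.\tag{6.2}$$

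Choose $C$ so that $\Gamma\ge8^{t+2}\Gamma_0$. If $n_0=K/\varepsilon$, then (6.2) reads $K\ge\Gamma_0$ and $w\ge\Gamma_0\sqrt K\varepsilon^{-3/2}$, and both hold. If $n_0=n/8$, the second inequality follows from $w\ge\Gamma D_t(n)$. For the first, use $n_0\varepsilon\le K$ and $n\ge\Gamma D_t(n)$:
$$K\Big(\frac{n_0\varepsilon}K\Big)^t\ge K\Big(\frac{n_0\varepsilon}K\Big)^{t+2}\ge\frac{n^{3/2}}{8^{t+2}D_t(n)}\ge\Gamma_0.$$

In both cases, Lemma 6.5 gives an alarm with probability at least $0.9-o(1)$. ∎

### 6.4 Lower Bound on the Delay

Fix a $t$-hiding set with positive integer coordinates, and call its points *sites*. The **gadget** $G$ is the distribution of $(s_1u_1,\dots,s_du_d)$, where $u$ is a uniform site and $s\in\{\pm1\}^d$ is an independent uniform sign vector. Put $\chi(s)=\prod_js_j$. For $\xi=\pm1$, define
$$G_\xi=(1+\xi\chi(s))\,G.$$
The total variation distance between $G$ and $G_\xi$ is $1/2$, and $G-G_\xi$ has one sign on each orthant. The **pattern** of a list of points is the collection of its $d$ coordinate orderings.

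**Lemma 6.6.** *Choose $\xi$ uniformly. Draw $r$ points from $G$ and $r'$ points from $G_\xi$, and condition on their sites, assumed distinct. Compare the law of their pattern with its law when all the points come from $G$. The $\chi^2$-divergence is at most $2^{r'}$. It is zero if $r'\le1$ or $r+r'\le t+1$.*

*Proof.* The likelihood ratio of the sign vectors is
$$\Lambda=\mathbb E_\xi\prod_{i=1}^{r'}\big(1+\xi\chi(s^i)\big)=\sum_{|I|\text{ even}}\ \prod_{i\in I}\chi(s^i),$$
where $I$ ranges over subsets of the $r'$ points. The terms are orthonormal, so $\mathbb E\Lambda^2\le2^{r'}$. Passing to the pattern cannot increase the divergence. If $r'\le1$, then $\Lambda=1$.

Now let $r+r'\le t+1$, and fix a nonempty even set $I$ with distinct members $i,i'$. Without $i'$ there are at most $t$ sites, so the site of $i$ is the smallest of them in some coordinate $j$. Among all the sites, the smallest in coordinate $j$ therefore belongs to $i$ or to $i'$.

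Flip that point's sign in coordinate $j$. Every other point is farther from zero in this coordinate, so the pattern does not change. However, $\prod_{i\in I}\chi(s^i)$ changes sign. Each nonconstant term of $\Lambda$ thus has mean zero given the pattern. ∎

**Theorem 6.2.** *There is an absolute constant $C$ with the following property. Let $1/K\le\varepsilon\le1/4$, $t\ge2$ and $2\le d\le\frac12\lg K$. Suppose that $\mathbb R^d$ has a $t$-hiding set of at least $K^3$ points. If $w\le n$ and $w\le2^{-Cdt}D_t(n)$, then $(n,w)$ is not feasible.*

*Proof.* Testing uniformity on $K$ symbols at distance $\varepsilon\le1/4$ requires more than $c\sqrt K/\varepsilon^2$ samples, for an absolute constant $c>0$ [17]. Placing the symbols on a line gives pairs with a $(K,\varepsilon)$-border. So we may assume $w>c\sqrt K/\varepsilon^2$.

Let $D'$ be the second term of $D_t(n)$. For large $C$, our assumptions give $D'\ge2^{Cdt-1}w$. Set
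$$K'=\lfloor K/2^{d+1}\rfloor,\qquad\lambda=1600\,\varepsilon n/K',\qquad S=K'+100n.$$
If $\lambda>1$, then $D'\le2^{O(dt)}\sqrt K/\vareps^2$, which contradicts the previous bounds for large $C$. Hence $\lambda\le1$ and $n\le K^2$.

**Step 1: the distributions.** Place $S$ translates of the gadget, called *blocks*, along the diagonal, with disjoint ranges in every coordinate. Independently, make each block *light* with probability $\beta=K'/S$, and *heavy* otherwise. Light blocks have weight $\lambda$, and heavy blocks have weight $1$.

Let $P$ be the normalized weighted mixture of the blocks. Under the null, $Q=P$. Under the alternative, $Q$ replaces $G$ by $G_\xi$ in each light block, with independent uniform signs $\xi$.

By Chebyshev's inequality, with probability $1-o(1)$ there are between $K'/2$ and $2K'$ light blocks, and between $50n$ and $200n$ heavy blocks. On this event the light blocks have mass at least $4\varepsilon/(1+4\varepsilon)\ge2\varepsilon$. The alternative then has total variation distance at least $\varepsilon$.

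To see that it has a border, cut along the first coordinate into slabs with one light block each. Cut each slab into the $2^d$ orthants around that block's center. This tree has at most $K$ leaves, and $\nu$ has one sign on each.

**Step 2: the patterns are close.** Put $y=w/n\le1$. From a block of weight $a$, draw $\mathrm{Poisson}(a)$ history points and $\mathrm{Poisson}(ay)$ new points. With probability $1-o(1)$, this yields at least $n$ history points and $w$ new points. Shuffling and truncating then gives an input to Problem 1.

The *record* of a block consists of its counts $(r,r')$ and its pattern. If two of its points share a site, we replace the pattern by a flag. The probability that any block is flagged is at most $2S/K^3=o(1)$. Without flags, the records and the shuffle determine the pattern of the whole input.

Under either hypothesis the records are independent and identically distributed. Their law is $\beta\mathcal L_b+(1-\beta)\mathcal H$, where $\mathcal L_b$ and $\mathcal H$ are the light and heavy laws, and $b=0,1$ indicates the hypothesis. Given $(r,r')$, the laws $\mathcal L_0$ and $\mathcal H$ coincide. The count probabilities satisfy
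$$\mathcal L_b(r,r')\le\frac{\lambda^{r+r'}y^{r'}}{r!\,r'!},\qquad\mathcal H(r,r')\ge\frac{e^{-2}y^{r'}}{r!\,r'!}.$$
Bound the null law from below by $(1-\beta)\mathcal H$, and apply Lemma 6.6 with convexity. The $\chi^2$-divergence of one record is at most
$$\frac{\beta^2e^2}{1-\beta}\sum_{\substack{r'\ge2\\r+r'\ge t+2}}\frac{\lambda^{2(r+r')}(2y)^{r'}}{r!\,r'!}\le\frac{\beta^2e^5}{1-\beta}\,\lambda^{2t+4}y^2.$$
Since $S\beta^2/(1-\beta)=K'^2/(100n)$, the Kullback–Leibler divergence of all the records is at most
$$\frac{e^5K'^2\lambda^{2t+4}w^2}{100\,n^3}\le2^{O(dt)}\Big(\frac w{D'}\Big)^2.$$
For large $C$, Pinsker's inequality bounds their total variation distance by $0.1$.

**Step 3: values add nothing.** Let $\psi$ be the alarm probability of an arbitrary test, as a function of its $(n+w)\times d$ input array. Color each set of $(n+w)d$ positive integers by listing $\lfloor100\psi\rfloor$ for every way of arranging the set in the array. Arrangements are indexed by the ranks of the entries.

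There are finitely many colors, so Ramsey's theorem gives an infinite set all of whose subsets of this size have the same color. Our construction uses finitely many values in each coordinate. Map these increasingly into that infinite set, using successive disjoint stretches for successive coordinates. This preserves both equality of distributions and borders.

On inputs without ties, $\psi$ is now within $0.01$ of a function of the pattern. Its averages under the null and the alternative therefore differ by at most $0.12+o(1)$. A solution to Problem 1 would make them differ by at least $1/3-o(1)$. ∎

### 6.5 The Trade-off and Its Jump

**Theorem 6.3.** *Fix $\delta>0$, and let $1/K\le\varepsilon\le1/4$ and $w\le n$. Set*
$$t=\begin{cases}2&\text{if }2\le d\le(1-\delta)\ell,\\3&\text{if }(1+\delta)\ell\le d\le(2-\delta)\ell.\end{cases}$$
*There is $\Gamma=K^{o(1)}$, uniformly over these ranges, such that:*

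- *Fence solves Problem 1 if $w\ge\Gamma D_t(n)$;*
- *no test solves Problem 1 if $w\le D_t(n)/\Gamma$.*

*For fixed $d\ge2$, one may take $\Gamma=(\lg K)^{O(d)}$.*

*Proof.* In both ranges, Lemma 6.1(a) gives a $t$-fencing number $N$ with $\lg N=O((\lg K)^{1-\delta/2})$. For fixed $d$, the number $N$ is a constant. Theorem 6.1 gives the upper bound.

For the lower bound, take $L=\lceil3\lg K\rceil$. Lemma 6.3(a) applies in the first range. In the second range,
$$\binom{d-2}{\lfloor(d-2)/2\rfloor}\ge\frac{2^{d-2}}{d-1}\ge\frac{(\lg K)^{1+\delta}}{8\ell}\ge L,$$
so Lemma 6.3(b) applies. Now use Theorem 6.2. ∎

Table 2 lists consequences of the theorem. Its last two rows come from solving $D_t(n)=n$, and from equating the two terms of $D_t(n)$ subject to $n\ge w$.

Table 2: Optimal lengths, up to $K^{o(1)}$. Add $\sqrt K/\varepsilon^2$ to every entry.

| | $2\le d\le(1-\delta)\ell$ | $(1+\delta)\ell\le d\le(2-\delta)\ell$ |
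|---|---|---|
| Delay with history $n\ge w$ | $K^3/(n^{5/2}\varepsilon^4)$ | $K^4/(n^{7/2}\varepsilon^5)$ |
| Equal windows | $K^{6/7}/\varepsilon^{8/7}$ | $K^{8/9}/\varepsilon^{10/9}$ |
| History giving delay $\sqrt K/\varepsilon^2$ | $K/\varepsilon^{4/5}$ | $K/\varepsilon^{6/7}$ |

Pairs with a border are far apart in $\mathcal A_K$ distance, so the lower bounds also apply to the problem studied in [6]. Suppose that problem has a bound $g(d)K^{6/7}(\lg K)^{O(d)}$ at some fixed $\varepsilon\le1/4$. Taking $d=\lceil1.5\ell\rceil$ forces $g(d)\ge K^{2/63-o(1)}=2^{2^{\Omega(d)}}$.

The same two bounds describe higher dimensions.

**Theorem 6.4.** *Fix $0<\varepsilon\le1/4$ and $0<\delta<1$. For $d\ge2$, let $w^*$ be the least $w$ for which $(w,w)$ is feasible.*

*(a) If $d=O(\ell)$, then $w^*\le K^{1-\Omega(1)}$.*

*(b) If $d/\ell\to\infty$, then $w^*\ge K^{1-o(1)}$. If also $d\le(\lg K)^{1-\delta}$, then*
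$$w^*=K^{\,1-\frac{1+o(1)}{2\lg(d/\ell)}}.$$

*Proof.* For fixed $\varepsilon$, the solution of $D_t(w)=w$ has order $K^{1-1/(2t+3)}$. Write $x=d/\ell$, and first assume $d\le(\lg K)^{1-\delta}$.

For the upper bounds, take $t=\max\{3,\lceil\lg x\rceil+4\}$. In Lemma 6.1(b) we then have $d'\le\ell/2$, so $\lg N=O(dt+\sqrt{\lg K})$. Apply Theorem 6.1.

For the lower bound in (b), take $t=\lfloor\lg x-\lg\lg x\rfloor$ and $L=\lceil3\lg K\rceil$. Then $\ln(2L)\le\ell$ and $(t-1)2^{t-1}<x$. Apply Lemma 6.3(c) and Theorem 6.2.

In both applications, the factor lost is $K^{o(1/\ell)}$. In case (a), $t$ is bounded. In case (b), both values of $t$ are $(1+o(1))\lg x$, and $\lg x\le\ell$.

Finally, adding constant coordinates shows that $w^*$ is nondecreasing in $d$. This extends the bound $K^{1-o(1)}$ to all larger dimensions. ∎

### 6.6 Changes Without a Tree Border

For fixed $d$ and $\varepsilon$, we can drop the sign condition in Definition 1. The next lemma is a one-sided version of the density increment in [6]. It uses only the inequality $\nu\le P$, so the fence can come entirely from the history.

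**Lemma 6.7.** *For every $d$ and $b>0$, there is $\gamma>0$ with the following property. Let $P,Q$ have continuous marginals, and let $R$ be a box with $\nu(R)\ge bP(R)>0$. With probability at least $\gamma$, two independent draws from $P$ conditioned on $R$ span a box $B$ with $\nu(B)\ge\gamma P(R)$.*

*Proof.* Let $\kappa$ be the constant from Lemmas 6.1(a) and 6.2 with $t=2$. The statement is vacuous for $b>1$. So it suffices to deduce it for $b$ from its truth for $b'=b(1+\kappa/4)$. Rescale both measures so that $P(R)=1$.

If every box $B\subseteq R$ with $P(B)\ge\kappa$ has $\nu(B)\ge bP(B)/2$, then Lemma 6.2 gives the claim. Otherwise, take a box $B$ that violates this, and split $R\setminus B$ into at most $2d$ boxes $R_i$. Then
$$\sum_i\big(\nu(R_i)-b'P(R_i)\big)\ge b\kappa/2-b\kappa/4=b\kappa/4.$$
So some $R_i$ has $\nu(R_i)\ge b'P(R_i)$ and $P(R_i)\ge\nu(R_i)\ge b\kappa/(8d)$. Both draws land in it with probability at least $(b\kappa/(8d))^2$. Apply the statement for $b'$ to this box. ∎

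**Theorem 6.5.** *Fix $d\ge2$ and $0<\varepsilon\le1/4$. The conclusions of Theorem 6.3 hold, with $t=2$ and $\Gamma=(\lg K)^{O(d)}$, when Problem 1 requires detecting all $(K,\varepsilon)$-visible pairs.*

*Proof.* The lower bound and the false positive bound are unchanged.

For a visible pair, slice the leaves into at most $2K/\varepsilon$ boxes of $P$-mass at most $\varepsilon/K\le1/n_0$. The positive parts of their $\nu$-masses sum to at least $\varepsilon$. Boxes with $\nu$-mass below $\varepsilon^2/(4K)$ contribute at most $\varepsilon/2$ to this sum. So at least $K/2$ boxes $R$ satisfy
$$\nu(R)\ge\frac{\varepsilon^2}{4K}\ge\frac\varepsilon4P(R).$$

Each such box contains exactly two cut points with probability $\Omega((n_0/K)^2)$. By Lemma 6.7, we may use Lemma 6.5 with $m=n_0$, $\pi=\Omega((n_0/K)^2)$ and $u=\Omega(1/K)$. Its conditions reduce to (6.2) with $t=2$, which we verified in the proof of Theorem 6.1. ∎

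## 7 Conclusion

We determined how history can be exchanged for delay when independent data changes across a $K$-leaf tree border. For $1/K\le\varepsilon\le1/4$, the results are as follows.

1. **Trade-off:** In the two ranges of dimension in Theorem 6.3, the threshold for $w\le n$ is $D_t(n)$, up to $K^{o(1)}$.
2. **Dimension:** The fence size $t$ rises from two to three at dimension $(1+o(1))\lg\lg K$. For fixed $\varepsilon$, polynomial savings with equal windows vanish once $d/\lg\lg K\to\infty$.
3. **Algorithm:** Fence attains the upper bounds online, using only comparisons within columns.

Two questions remain. We have not located the transitions after the first one. We also have not settled the conjecture of [6] on the degree in $1/\varepsilon$ for general $\mathcal A_K$ distance, where $P-Q$ may change sign inside a box.
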